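# Minimax Theory for Two-stage and Simultaneous Feature Selection in High-dimensional Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azizyan, Singh and Wasserman conjectured that selecting features and clustering simultaneously can outperform screening first and clustering afterwards. We determine when this happens for all procedures that sweep repeatedly over the $d$ features with a limited shared memory. This class contains sparse $k$-means, penalized EM and stepwise model selection. Every such procedure can be simulated by iterated screening, whatever the distribution of the relevant features. For Gaussian mixtures with any number of components and general covariances on the relevant features, we find the exact asymptotic risk of the best two-stage procedure and of the best sweep procedure, at every cost $d^\kappa$ with $\kappa<1$. At subpolynomial cost, forward stepwise selection is optimal instance by instance, including the constant. The lower bounds use no complexity assumptions.

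## 1 Introduction

Suppose that the subtypes of a disease show up in $s$ genes out of a very large number $d$. A two-stage method scores each gene separately, keeps the best, and clusters the patients on those. A simultaneous method lets a provisional clustering guide the choice of genes, and iterates. Well-known examples are the methods of Raftery and Dean (2006), Pan and Shen (2007), and Witten and Tibshirani (2010).

Azizyan, Singh and Wasserman (2013) studied two spherical Gaussians at distance $\lambda$. Their two-stage method needs of order $s^2\log d/\lambda^4$ observations, while their lower bound is of order $s\log d/\lambda^4$. They asked whether two stages can always attain the minimax rate. They also conjectured that simultaneous methods are better under some conditions, and suggested that the answer would involve general mixtures.

Exhaustive search over subsets of features is statistically better than screening, but this says little about the methods in use. We therefore compare screening with a broad class of iterative methods, which we call sweep procedures. Our contributions are as follows.

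- Every sweep procedure can be simulated by repeated screening, in which each round may use the features retained in earlier rounds. No assumption is made on the relevant features.
- For general Gaussian mixtures, one set function determines the exact risks of two-stage, sweep and unrestricted procedures. This gives a necessary and sufficient condition for the conjectured advantage.
- In the spherical model, a simple simultaneous method can save a factor of order $s$ in sample size over all two-stage methods. In the worst case, however, no sweep procedure of subpolynomial cost beats guessing below $64s^2\log d/\lambda^4$ observations. The constant is sharp.

**Related Work.** Verzelen and Arias-Castro (2017) and Jin, Ke and Wang (2017) found statistical limits for sparse two-component mixtures and analyzed particular screening rules. Azizyan et al. (2015) pointed out that screening can miss relevant features of a non-spherical mixture, and gave a simultaneous method. Cai, Ma and Zhang (2019) analyzed a penalized EM algorithm from a good starting point. These results do not characterize what iterative methods can achieve from scratch.

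Evidence that polynomial-time methods need $s^2$ observations comes from reductions (Brennan and Bresler, 2020) and low-degree polynomials (Löffler, Wein and Bandeira, 2022; Even, Giraud and Verzelen, 2025). Unconditional memory and communication bounds for related problems appear in Rashtchian et al. (2021), Dudeja and Hsu (2024), Garg et al. (2026), and Pensia and Gupta (2027). Those works bound the resources needed on particular hard distributions. We obtain matching thresholds for each mixture, in a model that streams the features.

Our basic inequality, Lemma 1, adapts the Hellinger method of Bar-Yossef et al. (2004), Jayram (2009) and Braverman et al. (2016). The closest version is that of Garg et al. (2026), who also measure information under the null and truncate a likelihood ratio. Theorem 1 is in the spirit of lifting theorems (Göös, Pitassi and Watson, 2017).

Iterated screening is due to Fan and Lv (2008), and our penalty is a form of the extended BIC of Chen and Chen (2008). Finding variables one at a time is the theme of the staircase results for gradient and statistical-query learners (Abbe, Boix-Adserà and Misiakiewicz, 2022; Joshi, Misiakiewicz and Srebro, 2024). The benefit of one large coordinate is known in phase retrieval (Wu and Rebeschini, 2021). Our unrestricted threshold, included for comparison, parallels Scarlett and Cevher (2017).

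## 2 Problem Setup

Let $P$ be a mixture of $k$ Gaussians on $\mathbb R^s$, with Bayes clustering $F_P$. The relevant features occupy unknown distinct positions $J=(J_1,\dots,J_s)$ in $[d]$. An observation $x\in\mathbb R^d$ has $x_J\sim P$, and its other coordinates are independent $\mathcal N(0,1)$ noise.

We arrange $n$ independent observations as the rows of a matrix $X$, with columns $X_j$. We write $U_i=X_{J_i}$ and $J(A)=\{J_i:i\in A\}$, and let $\nu$ be the law of an irrelevant column.

The loss is that of Azizyan et al. (2013),
$$L(F)=\min_\pi \mathbb P\{F_P(x_J)\ne\pi(F(x))\},$$
where $\pi$ ranges over permutations of the labels. For $A\subseteq[s]$, let $L^*(A)$ be the smallest loss of a rule that uses only $x_{J(A)}$. The *risk* of a procedure is $\max_J\mathbb E L(\widehat F)$. All procedures may be randomized.

A **two-stage procedure of cost $B$** gives each feature a score, which is any function of its column. It retains the $B$ features with the highest scores, breaking ties by index. It may then do anything with these features.

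A **sweep procedure** has a shared memory of $M$ bits and makes $T$ sweeps. Its cost is $B=MT$.

- Each sweep visits the features in the order $1,\dots,d$.
- At the end of a sweep, the shared memory may name up to $M$ features to be retained. The *record* consists of all end-of-sweep memory states and the exact columns of all retained features.
- At feature $j$, the procedure updates the shared memory and an unlimited private memory belonging to $j$. The update is any measurable function of these two memories, the column $X_j$ and the current record.
- The output is any function of the final record.

To label a new point $x$, the procedure appends $x_j$ to each column and may make further sweeps, which count towards $T$. Thus rules with a weight on every feature are allowed.

For example, penalized EM with diagonal covariances keeps the responsibilities and running log-densities in shared memory, and the parameters of each feature in private memory. Sparse $k$-means does the same with assignments, distances and weights. A spectral initialization accumulates the $n\times n$ Gram matrix. Stepwise selection makes one sweep per step. In finite precision, each of these costs $\mathrm{poly}(n,\log d)$ per iteration.

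## 3 Minimax Bounds

### 3.1 Reduction to iterated screening

An *iterated screening procedure* works in rounds. In each round it chooses a set $\Gamma\subseteq\mathbb R^n$, depending on the features retained so far, and retains every feature whose column lies in $\Gamma$. Its output is a randomized function of the retained features. With $r$ rounds and at most $R$ retained features, it is a sweep procedure of cost $O(rR\log d)$. Our first result is a converse.

**Theorem 1 (Reduction).** *Let the irrelevant columns be i.i.d. from any law $\nu$ on $\mathbb R^n$. For every sweep procedure of cost $B$, every $s$ and every $\epsilon\in(0,1)$, there is an iterated screening procedure with at most $\lceil 3s/\epsilon\rceil$ rounds and the following property. For any fixed relevant columns $u_1,\dots,u_s$ at uniformly random positions $J$, it retains $O(s^4B/\epsilon^4)$ features on average, and the laws of $(\text{output},J)$ under the two procedures are within $\epsilon$ in total variation.*

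The implied constant is absolute. The theorem also applies to supervised problems, since a response vector can be built into the procedure.

### 3.2 General Gaussian mixtures

Fix $k$ and $s$, and let $d\to\infty$ with $n=d^{o(1)}$. The mixture $P$ may vary with $d$. Its weights are arbitrary, its means are bounded, and the eigenvalues of its component covariances are bounded away from $0$ and $\infty$.

For $A\subseteq[s]$ let $D(A)=\mathrm{KL}(P_A,\mathcal N(0,I))$, where $P_A$ is the marginal on $A$. Assume that the limits
$$\Psi(A)=\lim\frac{nD(A)}{\log d}-|A|$$
exist and are finite. In units of $\log d$, this is the evidence for a set of features minus the cost of searching for it.

Fix $\kappa\in[0,1)$. Starting from $H_0=\emptyset$, define
$$H_{t+1}=H_t\cup\Big\{i\notin H_t:\ \max_{A\subseteq H_t}\Psi(A\cup\{i\})>\max_{A\subseteq H_t}\Psi(A)-\kappa\Big\}.\tag{1}$$
The sequence is constant from $t=s$ on. Let $A_t$ maximize $\Psi$ over subsets of $H_t$, and let $A_*$ maximize it over all subsets of $[s]$. We exclude boundary cases by assuming that these maximizers are unique and that the two sides in (1) are never equal.

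Our estimator imitates (1). In each dimension up to $s$, take a net of the admissible mixtures with total variation radius $1/(n\log d)$. These nets have size at most $N=(n\log d)^{O(1)}=d^{o(1)}$. For a set $S$ of at most $s$ features, let $\widehat\Lambda(S)$ be the largest likelihood ratio of $X_S$ against noise over the net, with $\widehat\Lambda(\emptyset)=1$. Choose $\eta\to0$ with $Nd^{-\eta/2}\to0$, and put
$$\widehat\Psi(S)=\log_d\widehat\Lambda(S)-(1+\eta)|S|.$$
Set $\widehat\Psi=-\infty$ on larger sets. Run (1) on $[d]$ with $\widehat\Psi$ in place of $\Psi$ to obtain sets $R_t$, aborting if $|R_t|>s+d^\kappa$. Let $\widehat S_t$ and $\widehat S_*$ maximize $\widehat\Psi$ over subsets of $R_t$ and of $[d]$, respectively.

**Theorem 2 (Upper bound).** *Uniformly in $J$, with probability tending to one,*
$$\widehat S_1=J(A_1),\qquad \widehat S_s=J(A_s),\qquad \widehat S_*=J(A_*).$$
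*The first set is found by a two-stage procedure and the second by a sweep procedure, each of cost $d^{\kappa+o(1)}$. For known $P$, the resulting risks are at most $L^*(A_1)+o(1)$, $L^*(A_s)+o(1)$ and $L^*(A_*)+o(1)$.*

The selection of features does not require knowledge of $P$.

**Theorem 3 (Lower bound).** *Even when $P$ is known:*

1. *Every two-stage procedure of cost at most $d^{\kappa+o(1)}$ has risk at least $L^*(A_1)-o(1)$.*
2. *Every sweep procedure of cost at most $d^{\kappa+o(1)}$ has risk at least $L^*(A_s)-o(1)$.*
3. *Every procedure has risk at least $L^*(A_*)-o(1)$.*

Two-stage methods take one step of (1), and the best sweep procedures reach its fixed point. The advantage of simultaneous methods is therefore exactly $L^*(A_1)-L^*(A_s)+o(1)$.

When $\kappa=0$ we have $A_t=H_t$, and (1) adds $i$ precisely when $\Psi(H_t\cup\{i\})>\Psi(H_t)$. So plain forward selection is optimal. Restarts, soft weights and backward steps cannot improve on it at subpolynomial cost.

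Two examples with $k=s=2$ and equal weights show the possibilities. Take $n=\alpha\log d$ with $\alpha$ any large constant.

- Let the means be $\pm(1,0)$, with unit variances and a common nonzero correlation. The second feature is marginally noise. Two-stage procedures have risk bounded away from zero, while forward selection has vanishing risk.
- Let both means be zero, with unit variances and correlations $\pm1/2$. Both features are marginally noise. Sweep procedures have limiting risk $1/2$, while a search over pairs has vanishing risk.

### 3.3 Spherical mixtures with sparse and small mean separation

We now let $s$ grow and treat the parameters as unknown. Let
$$P=\tfrac12\mathcal N(-\mu,I)+\tfrac12\mathcal N(\mu,I),\qquad \lambda=2\|\mu\|\to0,\qquad s=d^{o(1)},$$
with no restriction on $n$. Order the effects so that $|\mu_1|\ge\dots\ge|\mu_s|$, and put $v_i=\mu_1^2+\dots+\mu_i^2$. Let $\tau=4\log d/n$, and define
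$$r_1(z)=\#\{i:\mu_i^4>z\},\qquad r_2(z)=\max\{r:\ v_i^2-v_{i-1}^2>z\text{ for all }1\le i\le r\},$$
$$\varphi(r)=\frac1\pi\arccos\sqrt{v_r/v_s}.$$

Fix $\epsilon>0$ and start with $R_0=\emptyset$. Let $a_t$ and $w_t$ be the top left and right singular vectors of $X_{R_t}$, taken to be zero if $R_t$ is empty. Obtain $R_{t+1}$ by adding every feature with
$$\frac{(\|X_j\|^2-n)^2}{2n}+\langle X_j,a_t\rangle^2>(2+\epsilon)\log d.\tag{2}$$
Abort if more than $s$ features are selected. Let $\widehat F_t(x)=\operatorname{sign}\langle w_t,x_{R_t}\rangle$. Then $\widehat F_1$ is a two-stage procedure of cost $s$, and $\widehat F_s$ is a sweep procedure of cost $O(s^2\log d)$.

**Theorem 4 (Upper bound).** *The risks of $\widehat F_1$ and $\widehat F_s$ are at most $\varphi(r_1(z))+o(1)$ and $\varphi(r_2(z))+o(1)$, respectively, where $z=(1+\epsilon)\tau$.*

**Theorem 5 (Lower bound).** *Let $\kappa\ge0$, $0<\epsilon<1-\kappa$ and $z=(1-\kappa-\epsilon)\tau$. Even when $\mu$ is known, every two-stage procedure of cost at most $d^{\kappa+o(1)}$ has risk at least $\varphi(r_1(z))-o(1)$. Every sweep procedure of that cost has risk at least $\varphi(r_2(z))-o(1)$.*

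For instance, let $s\to\infty$, let one feature carry half of $\|\mu\|^2$, and let the others share the rest equally. At cost $d^{o(1)}$, sweep procedures become consistent at $n\sim128s\log d/\lambda^4$. Two-stage procedures have limiting risk at least $1/4$ until $n\sim256s^2\log d/\lambda^4$.

Taking the worst case over $\mu$ gives the minimax risks.

**Corollary 1.** *Suppose also that $s\to\infty$ and $n\sim64\alpha s^2\log d/\lambda^4$, where $\alpha\in(0,\infty)$. Limit the cost to $B=d^{o(1)}$, with $B/(s^2\log d)\to\infty$. The minimax risks over all $J$ and all $\mu$ with $2\|\mu\|=\lambda$ have the following limits.*

| Procedures | $\alpha<1$ | $\alpha>1$ |
|---|---|---|
| Two-stage | $1/2$ | $\pi^{-1}\arcsin(\alpha^{-1/4})$ |
| Sweep | $1/2$ | $0$ |
| Unrestricted | $0$ | $0$ |

So the fourth root in the upper bound of Azizyan et al. (2013) is unavoidable for two-stage methods, whatever score they use. Simultaneous methods remove it, but in the worst case they start to work at exactly the same sample size.

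## 4 Proofs of the Lower Bounds

We first show that a sweep procedure is sensitive to only a small set of column values. We then apply this fact conditionally on the features that the procedure is able to find. Throughout, we condition on its random seed.

**Lemma 1.** *Let the input have independent columns $Z_j\sim\nu_j$, where point masses are allowed. Split $[d]$ into $g$ intervals. For every sweep procedure of cost $B$ there are functions $e_j:\mathbb R^n\to[0,2]$ such that:*

*(a) $\sum_j\int e_j\,d\nu_j\le3gB$.*

*(b) If $j_1,\dots,j_r$ lie in distinct intervals, then overwriting these columns by any fixed $u_1,\dots,u_r$ changes the law of the record by at most $5\big(\sum_ie_{j_i}(u_i)\big)^{1/2}$ in total variation.*

*Proof.* Let $b$ list the states of the shared memory at the ends of all intervals in all sweeps. It takes at most $2^{gB}$ values. It determines the retained set $R=R(b)$, and $|R|\le B$. The pair $\Pi=(b,Z_R)$ determines the record.

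Given a candidate value of $\Pi$, each interval can check from its own columns whether it turns the incoming states listed in $b$ into the outgoing ones. Let $\chi_i$ indicate that interval $i$ passes this check. By induction over the steps of the procedure, $b$ occurs exactly when $\prod_i\chi_i=1$.

Let $p_i$ be the integral of $\chi_i$ over the unretained columns, and let $p=\prod_ip_i$. Then $\Pi$ has density $p$ with respect to $\sum_b\delta_b\otimes\bigotimes_{j\in R(b)}\nu_j$. This measure has mass at most $2^{gB}$, so
$$\mathbb E\log(1/p)\le\log\mathbb E(1/p)\le gB\log2.$$

For $j\notin R$ in interval $i$, let $\ell_j(u)$ be the integral of $\chi_i/p_i$ with column $j$ fixed at $u$. This is the conditional density of $Z_j$ given $\Pi$. For $j\in R$ put $\ell_j=0$. Define
$$e_j(u)=\mathbb E\big[2-2\sqrt{\ell_j(u)}\big].$$

Relative entropy with respect to a product measure is superadditive, so $\sum_{j\notin R}\int\ell_j\log\ell_j\,d\nu_j\le\log(1/p)$. Also $\ell\log\ell\ge2\ell-2\sqrt\ell$. Hence $\sum_j\int e_j\,d\nu_j\le gB\log2+2B$, which proves (a).

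For (b), abbreviate $\ell_{j_i}(u_i)$ to $\ell_i$. After the columns indexed by $A\subseteq[r]$ are overwritten, the law of $\Pi$ is at least $\prod_{i\in A}\ell_i$ times its original law. This follows from the product form of $p$, because the columns lie in distinct intervals. Consequently $\mathbb E\prod_{i\in A}\ell_i\le1$, and the distance in (b) is at most $\mathbb E(1-\prod_i\ell_i)_+$. Moreover,
$$e_{j_i}(u_i)=\mathbb E(\sqrt{\ell_i}-1)^2+(1-\mathbb E\ell_i)$$
is a sum of two nonnegative terms.

Put $e=\sum_ie_{j_i}(u_i)$ and $G=\prod_i(1+\ell_i)/2$. Expanding the product gives $\mathbb EG\le1$. The inequality $z-\log(1+z)\le z^2/(1+z)$, applied at $z=(\ell-1)/2$, gives
$$-\log\frac{1+\ell}2\le(\sqrt\ell-1)^2+\frac{1-\ell}2.$$
Thus $\mathbb E[G-1-\log G]\le e$. Since $G-1-\log G\ge(1-G)_+^2/2$, we obtain $\mathbb E(1-G)_+\le\sqrt{2e}$. Finally,
$$\prod_i\sqrt{\ell_i}=G\prod_i\Big(1-\frac{(\sqrt{\ell_i}-1)^2}{1+\ell_i}\Big)\ge G\Big(1-\sum_i(\sqrt{\ell_i}-1)^2\Big)_+.$$
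It follows that
$$\mathbb E\Big(1-\prod_i\ell_i\Big)_+\le2\,\mathbb E\Big(1-\prod_i\sqrt{\ell_i}\Big)_+\le2(\sqrt{2e}+e).$$
This is at most $5\sqrt e$ when $e\le1$, and (b) is trivial otherwise. $\square$

*Proof of Theorem 1.* Put $g=\lceil3s^2/\epsilon\rceil$, $r=\lceil3s/\epsilon\rceil$ and $\theta=\epsilon^2/(225s)$. Use intervals of length at most $\lceil d/g\rceil$. The probability that two relevant features share an interval is at most $\binom s2/g\le\epsilon/6$.

We construct disjoint screening sets $\Gamma_0,\dots,\Gamma_{r-1}$. Before round $t$, let $\Omega_t$ be the complement of the earlier sets, let $V_t$ be the set of unretained positions, and let $\nu^t=\nu(\cdot\mid\Omega_t)$. Apply Lemma 1 with the retained columns fixed at their values and the others drawn from $\nu^t$. Set
$$\Gamma_t=\Big\{u\in\Omega_t:\sum_{j\in V_t}e_j(u)>\theta|V_t|\Big\}.$$
If $\nu^t(\Gamma_t)=1$, enlarge $\Gamma_t$ to $\Omega_t$, so that everything is retained.

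Let $O_t$ be the result of filling $V_t$ with fresh draws from $\nu^t$ and running the sweep procedure. The screening procedure outputs $O_t$ for a uniformly random $t\in\{0,\dots,r-1\}$.

The history before round $t$ specifies the retained columns and says only that the others lie in $\Omega_t$. Condition on it and on the positions of the retained relevant features. The other relevant features then have uniformly random positions in $V_t$, and the remaining columns are i.i.d. from $\nu^t$.

By Lemma 1(a), round $t$ retains on average at most $|V_t|\nu^t(\Gamma_t)\le3gB/\theta$ irrelevant features. The expected total is at most $s+3rgB/\theta=O(s^4B/\epsilon^4)$.

Call round $t$ *quiet* if $\Gamma_t$ contains none of $u_1,\dots,u_s$. This event is determined by the history, and all but at most $s$ rounds are quiet. In a quiet round, the conditional mean of $\sum_ie_{J_i}(u_i)$ over unretained $i$ is at most $s\theta$. By Lemma 1(b) and Jensen's inequality, the law of $(O_t,J)$ differs from that of the true pair by at most
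$$\mathbb P(\text{round }t\text{ is not quiet})+\epsilon/6+5\sqrt{s\theta}.$$
The average over $t$ is at most $s/r+\epsilon/6+\epsilon/3<\epsilon$. $\square$

For the remaining lower bounds, let $q=\lfloor d/s\rfloor$ and take consecutive intervals $G_1,\dots,G_s$ of length $q$. Draw $J_i$ uniformly from $G_i$, independently over $i$. Leftover features are irrelevant and join the last interval when we apply Lemma 1.

Fix an integer $m$ and have the procedure label $m$ new points, one at a time. This is a procedure of the same type, with cost at most $mB$, on a matrix with $n+m$ rows. For the rest of this section, $X$, $U$ and $\nu$ refer to these longer columns.

Let $Y\in[k]^m$ be the Bayes labels of the new points, which are a function of $U$. Let $\Lambda_A$ be the likelihood ratio of $U_A$ against noise. Let $X^A$ be $X$ with the relevant columns outside $A$ replaced by independent noise.

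**Lemma 2.** *Suppose that the joint law of the predicted labels and $Y$ changes by at most $\delta$ in total variation when the input $X$ is replaced by $X^A$. Then the risk is at least $L^*(A)-\delta-\sqrt{k!/m}$.*

*Proof.* Let $\widehat L$ be the fraction of the $m$ predictions that disagree with $Y$, minimized over label permutations. On input $X$ we have $\mathbb E\widehat L\le\mathbb EL(\widehat F)$.

On input $X^A$, condition on $J$ and the training data. For each permutation, the $m$ errors are i.i.d. with mean at least $L^*(A)$, and their average has variance at most $1/m$. The largest of the $k!$ deviations has mean at most $\sqrt{k!/m}$. Since $0\le\widehat L\le1$, changing the input changes its mean by at most $\delta$. $\square$

For $H\subseteq[s]$, let $\Delta_H$ be the total variation distance between the laws of $(\text{record},U,J)$ on inputs $X$ and $X^H$. For a two-stage procedure, the record is the set of retained features and their columns.

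Consider a sweep procedure, and let $W$ be the contents of the intervals $G_i$, $i\in H$. Apply Lemma 1 with those columns fixed at $W$, and let $\bar e_i(W,u)$ be the average of $e_j(u)$ over $j\in G_i$. For every $W$,
$$\sum_{i\notin H}\int\bar e_i(W,u)\,\nu(du)\le3smB/q.\tag{3}$$
Now condition on $(W,U,J)$, apply Lemma 1(b), and average. The positions $J_i$, $i\notin H$, are independent of $(W,U)$. Hence, for any event $\mathcal E$ determined by $U$,
$$\Delta_H\le\mathbb P(\mathcal E^c)+5\Big(\sum_{i\notin H}\mathbb E\big[1_{\mathcal E}\,\bar e_i(W,U_i)\big]\Big)^{1/2}.\tag{4}$$

**Proposition 1.** *Let $K\ge1$. A sweep procedure of cost $B$ satisfies*
$$\Delta_H\le\sum_{i\notin H}\mathbb P(\Lambda_{H\cup\{i\}}>K\Lambda_H)+5\sqrt{3smKB/q}.$$
*A two-stage procedure of cost $B$ satisfies*
$$\Delta_H\le\sum_{i\notin H}\mathbb P(\Lambda_{\{i\}}>K)+2sK(B+s)/q.$$

*Proof.* Given $(W,U_H)$, the column $U_i$ has density $\Lambda_{H\cup\{i\}}/\Lambda_H$ with respect to $\nu$. Let $\mathcal E$ be the event that all these ratios are at most $K$. Then (3) and (4) give the first bound.

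For the second, the two records agree unless some $J_i$ with $i\notin H$ is retained on one of the inputs. If it is retained from $X^H$, it ranks in the top $B+s$ in $X^\emptyset$. This has probability at most $(B+s)/q$, since $X^\emptyset$ is independent of $J_i$. If it is retained from $X$, it ranks in the top $B+s$ in $X^{\{i\}}$. By a change of measure, this has probability at most $\mathbb P(\Lambda_{\{i\}}>K)+K(B+s)/q$. $\square$

The first bound treats the features in $H$ as identified. When $\kappa>0$, some of them are known only to lie in a long list. The next lemma accounts for this.

**Lemma 3.** *Let $E,E'\subseteq[s]$ be disjoint. Let $\rho$ be a sub-probability density, relative to noise, for columns indexed by $E\cup E'$. Write $\rho_S$ for its marginals, with $\rho_\emptyset=\int\rho$. Hide each column $i\in E$ uniformly among $q-1$ noise columns of its own, and display those in $E'$ openly. The resulting density $f$, relative to pure noise, satisfies*
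$$\int f^2\le\sum_{S\subseteq E}q^{-|S|}\int\rho_{S\cup E'}^2.$$

*Proof.* The function $f$ is the average of $\rho$ over all placements. If two placements agree exactly on $S$, the product of their terms integrates to $\int\rho_{S\cup E'}^2$. The fraction of such pairs is at most $q^{-|S|}$. $\square$

**Lemma 4.** *In the setting of Section 3.2, for each fixed $m\ge0$, we have $\log_d\Lambda_A\to\Psi(A)+|A|$ in probability.*

*Proof.* Let $\xi$ be the log-likelihood ratio of one row $x\sim P_A$. Then $D(A)=\mathbb E\xi=\mathbb E[e^{-\xi}-1+\xi]$. The parameter bounds give $\xi\le C+\|x\|^2/2$. So $D(A)=O(1)$, and $\mathbb E[\xi^2;\xi>C'\log 2n]\le1/n$ for a suitable constant $C'$.

The elementary inequality $\xi^2\le(2+\xi_+)(e^{-\xi}-1+\xi)$ now yields
$$\operatorname{Var}(\log\Lambda_A)\le(n+m)\big[(2+C'\log2n)D(A)+1/n\big]=o(\log^2d).$$
Chebyshev's inequality completes the proof. $\square$

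*Proof of Theorem 3.* In the three cases, take $(H,A)$ to be $(H_1,A_1)$, $(H_s,A_s)$ and $([s],A_*)$. Put $E=H\setminus A$. We replace $X$ by $X^H$, and then $X^H$ by $X^A$.

By uniqueness of the maximizer, for small fixed $\gamma>0$,
$$\Psi(A\cup S)-\Psi(A)\le-2\gamma\qquad(\emptyset\ne S\subseteq E).\tag{5}$$
In the sweep case, $H$ is a fixed point of (1), so we may also assume
$$\Psi(A\cup S\cup\{i\})-\Psi(A)\le-\kappa-2\gamma\qquad(S\subseteq E,\ i\notin H).\tag{6}$$
Let $\mathcal E$ be the event that, for all $S\subseteq[s]\setminus A$,
$$\Lambda_{A\cup S}/\Lambda_A\le K_S:=d^{|S|+\Psi(A\cup S)-\Psi(A)+\gamma}.$$
By Lemma 4, $\mathbb P(\mathcal E)\to1$. Condition on $U_A$ and the contents of the intervals $G_i$, $i\in A$. The law of $U_S$ restricted to $\mathcal E$ then has density at most $K_S$, so its squared $L^2$ norm is at most $K_S$. All bounds below are uniform in the conditioning values.

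*Step 1: $\Delta_H\to0$.* In the unrestricted case there is nothing to prove. In the two-stage case, $\Psi(\{i\})<-\kappa$ for $i\notin H_1$. The claim follows from Lemma 4 and Proposition 1 with $K=d^{1-\kappa-\gamma}$, for $\gamma$ small enough.

In the sweep case, fix $i\notin H$. Let $f_i$ be the joint density of $U_i$ and the intervals indexed by $E$, restricted to $\mathcal E$. Lemma 3 and (6) give
$$\int f_i^2\le\sum_{S\subseteq E}q^{-|S|}d^{|S|+1-\kappa-\gamma}=O(d^{1-\kappa-\gamma}).$$
By (3) and $\bar e_i\le2$, the integral of $\bar e_i^{\,2}$ under pure noise is at most $d^{\kappa-1+o(1)}$. Cauchy–Schwarz gives $\mathbb E[1_{\mathcal E}\bar e_i]\le d^{-\gamma/2+o(1)}$. Now (4) shows that $\Delta_H\to0$.

*Step 2: the laws of $(X^H,Y)$ and $(X^A,Y)$ are close.* For $y\in[k]^m$, let $\rho^y$ be the conditional density of $U_E$ restricted to $\mathcal E\cap\{Y=y\}$. On that event, the intervals indexed by $E$ have some density $f^y$ under $X^H$. Under $X^A$ they have the constant density $\int\rho^y=\int f^y$. Lemma 3 with $E'=\emptyset$ and (5) give
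$$\int\Big(f^y-\int f^y\Big)^2\le\sum_{\emptyset\ne S\subseteq E}q^{-|S|}K_S=O(d^{-\gamma}).$$
The two laws are therefore within $\mathbb P(\mathcal E^c)+O(k^md^{-\gamma/2})=o(1)$.

By Lemma 2, the risk is at least $L^*(A)-\sqrt{k!/m}-o(1)$. Since $m$ was arbitrary, the theorem follows. $\square$

*Proof of Theorem 5.* Since $\lambda\to0$, the law $P$ approaches $\mathcal N(0,I)$ in total variation. Under the latter, the best predictor of $\operatorname{sign}\langle\mu,x\rangle$ from the first $r$ coordinates is the sign of the partial sum. Its error is $\varphi(r)$. Thus $L^*([r])=\varphi(r)+o(1)$.

Fix $H$ and $i\notin H$. Put $b=\mu_i$, $v=\|\mu_H\|^2$ and $\beta=b^4+2b^2v$. One row contributes to $\Lambda_{H\cup\{i\}}/\Lambda_H$ the factor
$$\ell=e^{-b^2/2}(\cosh bx_i+h\sinh bx_i),\qquad h=\tanh\langle\mu_H,x_H\rangle.$$
Let $\mathbb E_0$ denote expectation when $x_H\sim P_H$ and $x_i$ is independent noise. Then $\mathbb E_0\ell=1$, $\mathbb E_0h^2\le v+v^2$ and $\mathbb E_0|h|^3=O(v^{3/2})$. Hence
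$$\mathbb E_0(\ell-1)^2=\cosh(b^2)-1+\sinh(b^2)\,\mathbb E_0h^2\le(1+o(1))\beta/2,$$
$$\mathbb E_0|\ell-1|^3=O\big((b^2+|b|\sqrt v)^3\big)=o(\beta).$$
For fixed $t\in(0,1)$ and all $\ell\ge0$, Taylor's theorem gives
$$\ell^{1+t}\le1+(1+t)(\ell-1)+\tfrac12t(1+t)(\ell-1)^2+C|\ell-1|^3.$$
The $t$-th moment of $\ell$ under the true law is $\mathbb E_0\ell^{1+t}$. Markov's inequality therefore yields
$$\mathbb P(\Lambda_{H\cup\{i\}}>K\Lambda_H)\le K^{-t}\exp\big\{(1+o(1))(n+m)t(1+t)\beta/4\big\}.$$
Take $t=\epsilon/4$ and $K=d^{1-\kappa-\epsilon/2}$. If $\beta\le z$, the right side is at most $d^{-\epsilon^2/16+o(1)}$.

For sweep procedures take $H=[r]$ with $r=r_2(z)$. Every $i>r$ has $\beta\le v_{r+1}^2-v_r^2\le z$. For two-stage procedures take $H=[r_1(z)]$, and apply the tail bound with an empty conditioning set, so that $\beta=\mu_i^4\le z$. Since $s=d^{o(1)}$, Proposition 1 gives $\Delta_H\to0$ in both cases. Apply Lemma 2 and let $m\to\infty$. $\square$

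Proposition 1 also covers polynomial sparsity, with a weaker constant. Suppose that the effects are equal, $\lambda\le1$, $n\le s^2\log d/\lambda^4$ and $s^3B\le\sqrt d$. Then $\mathbb E\Lambda_{\{i\}}=\cosh(\mu_i^2)^{n+m}=O(d^{1/32})$. Taking $H=\emptyset$ and $K=sd^{1/4}$ shows that every sweep procedure of cost $B$ has risk tending to $1/2$.

## 5 Proofs of the Upper Bounds

In both proofs, we show that the estimator follows its population recursion.

*Proof of Theorem 2.* Let $A\subseteq[s]$, and let $S$ be a set of irrelevant features with $|A|+|S|\le s$. The true likelihood ratio of the columns $J(A)\cup S$ is $\Lambda_A$. Bounding the maximum over the net by the sum gives
$$\mathbb E\big[\widehat\Lambda(J(A)\cup S)/\Lambda_A\big]\le N.\tag{7}$$
The net contains a law whose $n$-fold product is within $1/\log d$ of $P_A^{\otimes n}$. So $\widehat\Lambda(J(A))\ge\Lambda_A/2$ with probability tending to one.

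Combine this with Lemma 4, (7) and Markov's inequality, using $\sum_{1\le|S|\le s}d^{-(1+\eta)|S|}\le sd^{-\eta}$. With probability tending to one, for every $A$,
$$\widehat\Psi(J(A))=\Psi(A)+o(1),\qquad\sum_{S\ne\emptyset}d^{\widehat\Psi(J(A)\cup S)-\widehat\Psi(J(A))}\le d^{-\eta/2},\tag{8}$$
where $S$ ranges over sets of irrelevant features. Assume that (8) holds.

Its second part shows that deleting all irrelevant features from a set increases $\widehat\Psi$. So irrelevant features affect neither the maximizers nor the decision to add a relevant feature. By the first part and induction, the relevant members of $R_t$ are exactly $J(H_t)$. Hence $\widehat S_t=J(A_t)$ and $\widehat S_*=J(A_*)$.

It remains to bound $|R_t|$. If an irrelevant feature is added to $R_t$, it belongs to a set $S$ of irrelevant features with
$$\widehat\Psi(J(A)\cup S)>\widehat\Psi(J(A))-\kappa$$
for some $A\subseteq H_t$. By (8), there are at most $2^sd^{\kappa-\eta/2}$ such pairs $(A,S)$. Thus $|R_t|\le s+o(d^\kappa)$, and the procedure does not abort.

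Each round is one sweep that stores $O(d^\kappa)$ indices. The first round thresholds the scores $\widehat\Psi(\{j\})$, so it can be carried out after retaining the top $s+\lceil d^\kappa\rceil$ of them. Applying the best rule on the selected features gives the stated risks. For this rule we match the selected columns to coordinates of $P$ as follows.

Write $A$ for the selected subset of $[s]$, and choose the matching with the highest likelihood under $P_A$. If several matchings cannot be told apart, this choice could affect the rule, so we check the two possibilities along subsequences. A wrong matching whose $n$-sample law is asymptotically singular to the true one is rejected with probability tending to one. Any other wrong matching is an ambiguity in the order of the relevant features, and not in their selection. The phrase "$P$ is known" in Theorems 2 and 3 removes this ambiguity: it means that the law of the relevant features, listed from left to right, is known. Equivalently, $J_1<\dots<J_s$ in the risk statements, so the true matching is the increasing one and we use it. The prior in Section 4 has this form, so both bounds concern the same risk. $\square$

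We next verify the description of the case $\kappa=0$. Entropy is submodular, so $\Psi$ is supermodular. Suppose that $H_t$ maximizes $\Psi$ over its subsets. For $A\subseteq H_t$ and $i\notin H_t$,
$$\Psi(A\cup\{i\})\le\Psi(H_t\cup\{i\})+\Psi(A)-\Psi(H_t)\le\Psi(H_t\cup\{i\}).$$
So (1) is the forward rule. Likewise, for $A\subseteq H_{t+1}$, supermodularity gives $\Psi(A)\le\Psi(A\cup H_t)\le\Psi(H_{t+1})$, which continues the induction. By (8), forward selection with $\widehat\Psi$ follows the same sets.

*Proof of Theorem 4.* If $r_1(z)=0$, then $r_2(z)=0$, and both claims are trivial because the loss never exceeds $1/2$. Otherwise $\tau\le\|\mu\|^4\to0$, so $n/\log d\to\infty$.

Write $U_i=\mu_i\zeta+Z_i$, where $\zeta\in\{\pm1\}^n$ holds the component labels and $Z_i$ is standard Gaussian. Put $v_A=\|\mu_A\|^2$. Choose $\omega$ with $\log(2s)\ll\omega\ll\log d$. We first analyze the algorithm on the relevant columns alone, identifying them with $[s]$.

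The singular values of an $n\times r$ standard Gaussian matrix lie in $\sqrt n\pm(\sqrt r+x)$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). A union bound shows that, with probability tending to one, every nonempty $A\subseteq[s]$ satisfies
$$\|Z_A^TZ_A-nI\|+\|Z_A^T\zeta\|\le C\big(\sqrt{n|A|\omega}+|A|\omega\big).\tag{9}$$

Until feature $i$ is selected, the run agrees with the run that omits $i$, which is independent of $Z_i$. By a union bound over $i$ and $t$, we may therefore also assume that $|\langle Z_i,a_t\rangle|\le\sqrt\omega$ whenever $i\notin R_t$.

We claim that $nv_{R_t}^2\ge|R_t|\log d$ for all $t$. This is clear for $t=0$. If it holds for a nonempty $A=R_t$, the right side of (9) is $o(nv_A)$. Then $U_A^TU_A=nI+n\mu_A\mu_A^T+o(nv_A)$ in operator norm, and so
$$\langle w_t,\mu_A\rangle^2=(1-o(1))v_A,\qquad\|U_Aw_t\|^2=(1+o(1))n.\tag{10}$$
Since $\langle\zeta,U_Aw_t\rangle=n\langle\mu_A,w_t\rangle+o(nv_A)$, it follows that $\langle\zeta,a_t\rangle^2=(1+o(1))nv_A$. This also holds when $A$ is empty.

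For $i\notin A$, the square root of the statistic in (2) is thus, uniformly,
$$(1+o(1))\sqrt{\tfrac n2(\mu_i^4+2\mu_i^2v_A)}+O(\sqrt\omega).\tag{11}$$
In particular, every added feature has $n(\mu_i^4+2\mu_i^2v_A)\ge\log d$. Summing over the added features proves the claim for $t+1$.

By (11), feature $i$ is added whenever $\mu_i^4+2\mu_i^2v_A>z$, because $nz/2=(2+2\epsilon)\log d$. Hence $R_1\supseteq[r_1(z)]$. By induction, $R_i\supseteq[i]$ for $i\le r_2(z)$.

Now restore the irrelevant columns. Each is independent of the vectors $a_t$ above. Given $a_t$, the pair
$$\big((\|X_j\|^2-n)/\sqrt{2n},\ \langle X_j,a_t\rangle\big)$$
has log moment generating function at most $(1+o(1))\|\theta\|^2/2$ for $\|\theta\|=o(\sqrt n)$. The region (2) is covered by a bounded number of half-planes at squared distance $(2+\epsilon/2)\log d$ from the origin. By Chernoff's bound, it has probability at most $d^{-1-\epsilon/4+o(1)}$. A union bound over $d$ features and $s$ rounds shows that, with probability tending to one, no irrelevant feature is selected.

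Finally, the loss of a linear rule through the origin is $1/\pi$ times its acute angle with $\mu$, up to $o(1)$. The theorem now follows from (10). $\square$

*Proof of Corollary 1.* Here $\tau\sim v_s^2/(\alpha s^2)$. Theorems 4 and 5 hold along every sequence of mean vectors, so they hold uniformly. If $\alpha<1$, equal effects give $r_1=r_2=0$ at $z=(1-\epsilon)\tau$ for small $\epsilon$. Both restricted risks then tend to $1/2$.

Let $\alpha>1$. We always have $v_s-v_{r_1(z)}\le s\sqrt z$. This is asymptotically attained by giving $s-1$ features $\mu_i^4=z$ and putting the remainder in one feature. Letting $\epsilon\to0$ gives the two-stage limit.

For sweeps, take $z=(1+\epsilon)\tau$ with $1+\epsilon<\alpha$, and let $r=r_2(z)$. Every $i>r$ satisfies $\mu_i^4+2\mu_i^2v_r\le z$. The first term gives $v_r\ge v_s-s\sqrt z\ge cv_s$ for some $c>0$. The second then gives $v_s-v_r\le sz/(2cv_s)=O(v_s/s)$. So $\varphi(r)\to0$.

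Without restrictions, maximize $\|Xw\|$ over $s$-sparse unit vectors. The bound (9) holds for all $s$-subsets of $[d]$ with $\omega=C\log d$, and its right side is then $o(nv_s)$. As in (10), the maximizer is asymptotically parallel to the mean difference. $\square$

## 6 Conclusion

The conjecture of Azizyan, Singh and Wasserman is true, and among sweep procedures the gain has a single source. Features already found make further features visible. Iterated screening captures all of this gain, and at subpolynomial cost so does forward selection. When no relevant feature is visible on its own, there is no gain.

Our lower bounds concern sweep procedures of cost below $d$, and do not cover all polynomial-time algorithms. They also use independent irrelevant features. Some such condition is necessary: if the noise features come in pairs $(Z,-Z)$, summing all columns cancels them. Forward selection and the procedure of Section 3.3 use only the marginal law of each noise feature and its independence of the relevant ones. Independent noise is therefore least favorable at subpolynomial cost.

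Two questions remain open. One is to find the exact constants when $s$ is a power of $d$. The other is to extend Theorem 1 to structured dependence among the irrelevant features.
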